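# ε-Private Information Retrieval with Near-Minimal Record Accesses and Polylogarithmic Download When Under a Third of the Servers Collude

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toledo, Danezis and Goldberg reduced the number of records accessed in Private Information Retrieval by allowing a leakage $\epsilon$. Their Direct Requests scheme makes few accesses but downloads a constant fraction of the $n$ records, while their Sparse-PIR downloads little but makes more accesses. We obtain both advantages at once. Fix a number of servers, fewer than a third of them colluding, and fix $\epsilon\ge0$ and $\beta>0$. Our scheme uses no preprocessing, downloads $\mathrm{polylog}(n)$ blocks, and its expected number of accesses is within $\beta n$ of the minimum over all error-free one-round schemes. In particular, perfect privacy costs $(1+\beta)n$ accesses. If the servers may store $\mathrm{polylog}(n)$ extra blocks, it costs $\beta n$. Conversely, for $\epsilon\le1/2$, large $n$ and a constant fraction of colluders, no such XOR-based scheme without preprocessing that downloads at most $\frac12\log n$ blocks beats Sparse-PIR by more than a constant factor. The results are asymptotic and the constants are large.

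## 1 Introduction

In Private Information Retrieval (PIR) without preprocessing, perfect privacy requires the servers to access $n$ records per query between them [2]. Collusion appears to multiply this cost. To resist $d_a$ colluding servers, the scheme of Chor et al. [7] has $d_a+1$ servers read half of the database each.

Toledo, Danezis and Goldberg [15] proposed to save accesses by relaxing privacy to $\epsilon$-differential privacy. Their Direct Requests scheme accesses at most $n$ records, but sends every one of them to the user. Their Sparse-PIR scheme sends one block from each of the $d$ servers. For small $\epsilon$ and a constant fraction of colluders, it makes on the order of $n\min\{d,\log(1/\epsilon)\}$ accesses. A designer therefore seems to have to give up on accesses, on download, or on privacy.

We show that when fewer than a third of the servers collude, this conflict disappears at polylogarithmic download. All our results concern one-round, error-free schemes without an anonymity system. Our contributions are:

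- **A scheme with near-minimal accesses.** For fixed $d>3d_a$, $\epsilon\ge0$ and $\beta>0$, Digest-PIR downloads $\mathrm{polylog}(n)$ blocks. Its expected number of accesses is at most $C^*+\beta n$, where
$$C^*=\frac{dn}{(d-d_a)e^\epsilon+d_a}.$$
For $d>2d_a$ the same holds with $n^{o(1)}$ blocks.
- **Two lower bounds.** Every scheme makes at least $C^*$ accesses, whatever its download. For $\epsilon\le1/2$ and a constant fraction of colluders, XOR-based schemes that download at most $\frac12\log n$ blocks make $\Omega(n\min\{d,\log(1/\epsilon),\log n\})$ accesses.
- **Preprocessing with very little storage.** For fixed $d>3d_a$ and $\beta>0$, storing $\mathrm{polylog}(n)$ XORs beside the unencoded database gives perfect privacy with $\beta n$ expected accesses and one block of download per server. When the requests determine the accesses and $\beta\le1/4$, at least $\log n-1$ stored XORs are necessary.

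Section 2 fixes the model and Section 3 gives the lower bounds. Section 4 builds Digest-PIR, and Section 5 adds preprocessing. Section 6 compares the schemes and Section 7 concludes. The longer proofs are in the appendix.

### 1.1 Related Work

Patel, Persiano and Yeo [12] proved access lower bounds for differentially private retrieval in the balls-and-bins model. They concluded that the scheme of [15] is optimal up to a constant factor when a constant fraction of the servers collude. Our first bound gives the exact constant. Work on leaky PIR, such as [17], minimizes download rather than accesses. Zhang et al. [16] reduce accesses by storing a covering code. Raviv, Tamo and Yaakobi [14] resist collusion with two copies of each record, but need a number of servers that grows with $n$. We know of no earlier scheme that resists two colluders with $(1+\beta)n$ accesses, for small $\beta$, and $n^{o(1)}$ download.

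Beimel, Ishai and Malkin [2] introduced PIR with preprocessing. They showed that $r$ extra bits leave $\Omega(n/r)$ work, and their schemes with sublinear work use polynomially many extra bits. Henzinger and Ragavan reach work $n^{0.82}$ with two non-colluding servers, first with quasilinear storage [9] and then with $n+1$ bits per server [10]. Their work is far below ours, but their servers hold an encoding of the database. A server that also keeps the database itself needs more than $n$ extra bits, where we need polylogarithmically many.

Several of our ingredients are borrowed. Recovering a record from the parity of a set and the set's other members is the idea behind the hints of Corrigan-Gibbs and Kogan [8]. Their hints are secret and have size about $\sqrt n$, while ours are public. Replacing a party by a committee is standard in secure computation [11]. Using concentration to split a linear map into a low-rank part and a sparse part follows Alman and Williams [1]. Chen and Shepp [6] and Puccetti et al. [13] showed that symmetric Cauchy variables can have a nonzero constant sum; we need a version that is symmetric for whole coalitions. Our second lower bound uses the link between approximate degree and bounded indistinguishability [3], and our honest-majority sharing uses a correction step in the spirit of [4].

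## 2 Definitions and $\epsilon$-Privacy

### 2.1 Notation

**Entities.** Each of $d$ servers stores the records $x_1,\dots,x_n$, which are blocks of $b$ bits. A user with query $Q\in[n]$ sends one randomized request to each server. Each server answers deterministically, and may choose adaptively which records to access. The request determines the length of the answer. The user must recover $x_Q$ with probability 1. The user's computation is not restricted, and may include sampling real random variables.

A scheme is *XOR-based* if every answer block is the XOR of a set of records determined by the request. Servers store nothing but the database, except in Section 5. We write $\log$ for the base-2 logarithm.

**Costs.** The communication cost $C_m$ is the largest total length of the answers, in blocks. The access cost $C_a$ is the expected number of pairs (server, record) such that the server accesses the record, maximized over queries and databases. This is the number of record accesses on which [15] bases its computation cost. We report upload and XOR counts separately.

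### 2.2 Privacy Definition

**Threat Model.** A *coalition* is a set $T$ of $d_a$ servers, where $1\le d_a<d$. We put $\rho=d_a/d$. The adversary knows the database and sees the requests sent to $T$. In [15] it also sees the sizes of all other messages. Our messages have fixed sizes, and our lower bounds do not use sizes. As in the proofs of [15], the response times of honest servers are assumed to reveal nothing.

**Privacy Definition.** A scheme is *$\epsilon$-private* if, for every coalition, every event $E$ determined by its requests, and all $i,j\in[n]$,
$$\Pr[E\mid Q=i]\le e^\epsilon\Pr[E\mid Q=j].$$
The case $\epsilon=0$ is perfect privacy.

## 3 Limits of $\epsilon$-Private Systems

### 3.1 Unrestricted Download

**Vulnerability Theorem 1.** *Every $\epsilon$-private scheme has*
$$C_a\ge C^*=\frac{n}{(1-\rho)e^\epsilon+\rho}.$$

*Proof.* Fix a database, and choose the query $Q$ and the coalition $T$ uniformly and independently. Let $V$ be the set of records accessed by $T$. Some server accesses $x_Q$, since otherwise changing $x_Q$ would change no answer. Hence $\Pr[Q\in V]\ge\rho$. Also $\mathbb E|V|\le\rho C_a$.

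Given $T$ and its requests, $V$ is fixed, and the posterior probabilities of any two queries are within a factor $e^\epsilon$. So the posterior probability that $Q\in V$ is at most $h(|V|/n)$, where
$$h(y)=\frac{e^\epsilon y}{1+(e^\epsilon-1)y}.$$
This function is increasing and concave for $y\ge0$. Jensen's inequality gives $\rho\le h(\rho C_a/n)$, which rearranges to the claim. ∎

By the formula in [15, §4.1], Direct Requests attains $C^*+O(d)$. Its download is equally large.

### 3.2 Logarithmic Download

**Vulnerability Theorem 2.** *For every $\rho_0\in(0,1)$ there is $c_0>0$ with the following property. Consider an $\epsilon$-private scheme with $\epsilon\le1/2$ and $\rho\ge\rho_0$. Suppose that it is XOR-based with $C_m\le\frac12\log n$, or that it is arbitrary and its answers total at most $\frac12\log n$ bits. Then*
$$C_a\ge c_0\,n\min\{d,\ \log(1/\epsilon),\ \log n\}.$$

*Proof.* See Appendix A.1. ∎

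For fixed $\rho$ and $\epsilon\le1/2$, Sparse-PIR has $C_m=d$ and $C_a=O(n\min\{d,\log(1/\epsilon)\})$ [15, §4.3]. It is therefore optimal in this class, up to a constant factor, once $n\ge4^d$.

## 4 Digest-PIR

The servers split a set of records among themselves and read each of them once. In doing so they compute a short *digest*, consisting of the parities of a fixed family of subsets. The user then needs either the sought record itself, or all the other members of one subset that contains it.

We arrange that the needed records always lie in a few small sets, and that no coalition learns anything from the sets it sees. Chor's scheme is then run on these small sets only.

### 4.1 Sign Sharing

A *committee* is a set of $d_a+1$ servers. There are $N=\binom d{d_a+1}$ committees, and no coalition contains one. A coalition *sees* the committees that it intersects.

A *sign sharing* is a random vector $a=(a_W)$ with one entry in $\mathbb R\cup\{\bot\}$ for each committee $W$, satisfying two conditions.

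- **(S1)** If no entry is $\bot$, the entries sum to 1.
- **(S2)** For every coalition, the entries it sees have the same joint distribution as their negatives, where $-\bot=\bot$.

Thus $\pm a$ is an additive sharing of $\pm1$ that hides the sign perfectly. We call $\bot$ an *erasure*, and read it as 0 in sums and moments. The sharing has *size* $M$ and *erasure rate* $\eta$ if, for all $W$,
$$|a_W|\le M,\qquad \mathbb E\,a_W^2\le M,\qquad \Pr[a_W=\bot]\le\eta.$$
Erasures are unavoidable, because bounded symmetric entries have a sum of mean zero. Their rate will determine the length of the digest.

**Sharing Lemma.** *There is $\gamma$, depending only on $d$, such that for every $M\ge1$ there is a sign sharing of size $M$ with erasure rate*

1. *$\gamma/M$, if $d>3d_a$;*
2. *$\gamma/\sqrt M$, if $d>2d_a$.*

*Proof.* See Appendix A.2. ∎

### 4.2 The Mechanism

The parameters are integers $p\le n$ and $K$, a number $\alpha\in(0,1)$, and a sign sharing. We call the elements of $[p]$ *positions*. They are divided into fixed slices $I_1,\dots,I_d$, each of size at most $\lceil p/d\rceil$.

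Let $m=\lceil6\log n\rceil$. Give each position $j$ a public label $\ell(j)\in\{\pm1\}^m$, so that distinct labels differ in at least $m/4$ coordinates. A greedy choice works, since a Hamming ball of radius $m/4$ has at most $2^{0.82m}$ points.

A *cylinder* is the set of positions whose labels take prescribed values on some set of at most $NK$ coordinates. The number $D$ of cylinders is at most $(2m+1)^{NK}$.

**Algorithm 1: Digest-PIR (User).** Input: $Q\in[n]$.

1. Choose $z\in[p]$ uniformly. Choose a uniform injection $\pi:[p]\to[n]$ subject to $\pi(z)=Q$.
2. Draw independent sign sharings $a^1,\dots,a^m$. The *row* of committee $W$ has entries $y_{W,i}=\ell_i(z)\,a^i_W$, with erasures kept as $\bot$.
3. For each $W$, put
$$f_W(j)=\sum_{i=1}^m y_{W,i}\,\ell_i(j),\qquad S_W=\Big\{j\in[p]:|f_W(j)|\ge\frac m{4N}\Big\}.$$
4. Say that $W$ *overflows* if its row has more than $K$ erasures or $|S_W|>\alpha p$. Put $R_W=[n]$ if $W$ overflows, and $R_W=\pi(S_W)$ otherwise.
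5. If $Q\in\bigcup_WR_W$, put $\Gamma=\emptyset$ and $X=\{Q\}$. Otherwise let $\Gamma$ be the set of positions whose labels agree with $\ell(z)$ on every coordinate where some row has an erasure, and put $X=\pi(\Gamma)\setminus\{Q\}$.
6. Partition $X$ into sets $X_W\subseteq R_W$. Independently for each $W$, choose uniformly random subsets $(U_{W,s})_{s\in W}$ of $R_W$ whose symmetric difference is $X_W$.
7. Send server $s$ the restriction of $\pi$ to $I_s$. Also send it, as an $n$-bit vector, the symmetric difference $U_s$ of the sets $U_{W,s}$ over all $W\ni s$.
8. Return the XOR of the $d$ answers for the sets $U_s$ and, if $\Gamma\ne\emptyset$, the $d$ answers for $\Gamma$.

Server $s$ returns $D+1$ blocks. One is the XOR of the records in $U_s$. For each cylinder, it also returns the XOR of $x_{\pi(j)}$ over the positions $j\in I_s$ in that cylinder.

The next lemma shows that steps 6 and 8 can always be carried out.

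**Covering Lemma.** *If $Q\notin\bigcup_WR_W$, then $\Gamma$ is a cylinder and $\pi(\Gamma)\setminus\{Q\}\subseteq\bigcup_WR_W$.*

*Proof.* No committee overflows, so at most $NK$ coordinates have an erasure, and $\Gamma$ is a cylinder. The position $z$ lies in no $S_W$, so $\sum_Wf_W(z)<m/4$.

Let $j\in\Gamma\setminus\{z\}$, and let $J$ be the set of coordinates where $\ell(j)$ and $\ell(z)$ differ. No coordinate in $J$ has an erasure. By (S1),
$$\sum_W\big(f_W(z)-f_W(j)\big)=\sum_{i\in J}2\ell_i(z)^2\sum_Wa^i_W=2|J|\ge\frac m2 .$$
Hence $\sum_Wf_W(j)<-m/4$, and $j\in S_W$ for some $W$. ∎

The answers for the sets $U_s$ combine to the XOR of the records in $X$. The answers for $\Gamma$ combine to the XOR of the records in $\pi(\Gamma)$. In both cases of step 5, the output is therefore $x_Q$.

**Security Theorem 1.** *Fix $d>2d_a$ and $\epsilon\ge0$. There is $c>0$, depending only on $d$, such that the following holds for all large $n$ and all $\beta\in[n^{-c},1/2]$. With suitable parameters, Digest-PIR is an error-free, XOR-based, $\epsilon$-private scheme with*
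$$C_a\le C^*+\beta n,\qquad C_m=d(D+1),$$
*where*
$$D=\begin{cases}(\log n)^{O(\log(1/\beta))}&\text{if }d>3d_a,\\[2pt](\log n)^{O(\sqrt{\log(1/\beta)\log n})}&\text{if }d>2d_a.\end{cases}$$
*The implied constants depend only on $d$.*

*Proof.* See Appendix A.3. ∎

For fixed $\beta$, the download is polylogarithmic in the first case and $n^{o(1)}$ in the second.

**Costs.** The user uploads $n$ bits per server, as in Sparse-PIR, and $p$ indices in total, as in Direct Requests. A record in a slice is accessed once but may enter up to $D$ XORs. The theorem thus optimizes accesses and not arithmetic. Section 5 lowers both.

**Practical values.** The exponent of $\log n$ grows with $N$ and $\gamma$, and is large even for four servers. We claim no gain at the sizes studied in [15], such as $n=10^6$.

## 5 Optimizing Digest-PIR

For perfect privacy we can take $p=n$, $z=Q$ and $\pi$ the identity. The digest is then the same for all users and queries, so the servers can compute it once and store it.

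**Security Theorem 2.** *Let $d>2d_a$, $n$, $\beta$ and $D$ be as in Security Theorem 1 with $\epsilon=0$. Suppose that each server stores the database and the $D$ cylinder parities. Then there is an error-free, perfectly private scheme in which each server returns one block. The expected numbers of accesses and of XORs are each at most $\beta n+dD$.*

*Proof.* Run steps 2–6 with the choices above. Also choose $d$ uniformly random sets of cylinders whose symmetric difference is $\{\Gamma\}$, or is empty if $\Gamma=\emptyset$. Server $s$ receives $U_s$ and the $s$-th of these sets. It returns the XOR of the records and stored parities so named. By the Covering Lemma, the $d$ answers combine to $x_Q$.

The sets of cylinders received by a coalition are uniform and independent of the rest of its view. Appendix A.3 shows that its sets $U_s$ are distributed independently of $Q$, and that $\mathbb E\sum_s|U_s|\le\beta n$. ∎

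Some growth of the storage with $n$ is necessary.

**Vulnerability Theorem 3.** *Suppose that the servers store the database and the same $r$ XORs of records, and that each request determines which stored blocks are accessed. If the scheme is perfectly private, then $C_a\ge(n-2^r)/2$.*

*Proof.* Group the records according to which of the $r$ XORs contain them. All but at most $2^r$ records can be paired within their groups. If $j$ and $k$ are paired, flipping the first bit of both changes no stored XOR. So on query $j$, some server accesses $x_j$ or $x_k$. By perfect privacy, the expected number of accesses to a given record does not depend on the query. Each pair therefore contributes at least 1 to $C_a$. ∎

## 6 Comparative Evaluation

Table 1 collects the bounds. The rows for Sparse-PIR and Vulnerability Theorem 2 assume $\epsilon\le1/2$, and their constants depend on $\rho$.

| Scheme or bound | Servers | Leakage | $C_m$ | $C_a$ |
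|---|---|---|---|---|
| Chor et al. [7] | $d>d_a$ | $0$ | $d_a+1$ | $(d_a+1)n/2$ |
| Direct Requests [15] | $d>d_a$ | $\epsilon$ | $C^*+O(d)$ | $C^*+O(d)$ |
| Sparse-PIR [15] | $d>d_a$ | $\epsilon$ | $d$ | $O(n\min\{d,\log\frac1\epsilon\})$ |
| Digest-PIR | $d>2d_a$ | $\epsilon$ | $n^{o(1)}$ | $\le C^*+\beta n$ |
| Digest-PIR | $d>3d_a$ | $\epsilon$ | $\mathrm{polylog}(n)$ | $\le C^*+\beta n$ |
| Stored polylogarithmic digest | $d>3d_a$ | $0$ | $d$ | $\le\beta n$ |
| Vulnerability Theorem 1 | $d>d_a$ | $\epsilon$ | any | $\ge C^*$ |
| Vulnerability Theorem 2 (XOR-based) | $d>d_a$ | $\epsilon$ | $\le\frac12\log n$ | $\Omega(n\min\{d,\log\frac1\epsilon\})$ |

*Table 1. Costs for fixed $d$, $\epsilon$ and $\beta$, and large $n$. Only the stored digest uses preprocessing.*

For example, take a large fixed $d$, a quarter of the servers colluding, and perfect privacy. With $\frac12\log n$ blocks of download, an XOR-based scheme accesses the average record $\Omega(d)$ times. With polylogarithmically many blocks, $1.01$ times suffices. From there, a leakage of $\epsilon$ can save at most a further factor of $1.01e^\epsilon$, because $C^*\ge e^{-\epsilon}n$.

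## 7 Conclusions

For a constant fraction of colluders and $\epsilon\le1/2$, the trade-off of Sparse-PIR is optimal up to constants among XOR-based schemes that download at most $\frac12\log n$ blocks. For a fixed number of servers, fewer than a third of them colluding, polylogarithmic download already brings the accesses arbitrarily close to those of Direct Requests, which are asymptotically optimal.

We have not determined the necessary power of $\log n$, or whether polylogarithmic download suffices when $d_a\ge d/3$. Our construction gives nothing for $d_a\ge d/2$. It also remains open whether the number of XORs can approach $n$ without a stored digest.

## A Proofs of Theorems

### A.1 Proof of Vulnerability Theorem 2

We use the following consequence of [5]. There is an absolute constant $C\ge1$ such that, for $1\le r\le L$, some real polynomial of degree at most $C\sqrt{Lr}$ is within $2^{-r}$ of the indicator of $y=0$ at every $y\in\{0,1\}^L$.

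Put $w=C_a/n$ and $L=\lfloor\min\{d,\log(1/\epsilon),\log n\}\rfloor$. Vulnerability Theorem 1 gives $w\ge e^{-1/2}$, so we may assume that $L$ is large in terms of $\rho_0$. Divide the servers into $L$ groups of size at most $2d/L$. Any set of at most $\rho_0L/2$ groups lies inside a coalition.

**Answer patterns.** Fix the requests. Let $e_k$ be the database whose only nonzero bit is the first bit of record $k$. Let $c_g(k)$ denote the answers of group $g$ on $e_k$, and let $c(k)=(c_g(k))_g$. Say that $g$ *touches* $k$ if $c_g(k)$ differs from its answers on the zero database. We need three facts.

- If $g$ touches $k$, then some server of $g$ accesses record $k$ on the zero database. So, for any fixed query, a uniform record is touched by at most $w$ groups in expectation.
- Under either hypothesis of the theorem, $c(k)$ takes at most $\sqrt n$ values.
- If the query is $j$, then $c(j)\ne c(k)$ for all $k\ne j$, because $e_j$ and $e_k$ differ in record $j$.

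**The test.** Let $A$ contain each group independently with probability $\lambda=\rho_0/8$, and let $j$ be a uniform record. Choose $k$ uniformly from the *class* of $j$, namely the records with $c_g(k)=c_g(j)$ for all $g\in A$. Put $y_g=1$ if $g\notin A$ and $g$ touches $j$ or $k$, and $y_g=0$ otherwise.

Let $G$ be the event that $k\ne j$ and $|A|\le\rho_0L/4$. Let $Z$ be the indicator that $G$ holds and $y=0$. We compare two experiments. In the first the query is $j$, and in the second it is record 1.

In the first experiment $Z=0$ always, since $y=0$ implies $c(j)=c(k)$.

In the second experiment, $j$ is independent of the requests. Given the requests, $A$ and the class, the records $j$ and $k$ are independent and identically distributed. Let $\tau$ be the number of groups touching $j$. Two applications of Jensen's inequality give
$$\Pr[y=0]\ge\Pr[\text{only groups in }A\text{ touch }j]^2=(\mathbb E\lambda^\tau)^2\ge\lambda^{2w}.$$
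There are at most $\sqrt n$ classes, so $\Pr[k=j]\le n^{-1/2}\le2^{-L/2}$. A Chernoff bound gives $\Pr[|A|>2\lambda L]\le e^{-\lambda L/3}$. Hence in the second experiment
$$\mathbb EZ\ge\lambda^{2w}-2^{-L/2}-e^{-\lambda L/3}.\tag{1}$$

**Using privacy.** Take the polynomial $P$ above with $r=\lfloor(\rho_0/4C)^2L\rfloor$, so that its degree is at most $\rho_0L/4$. Expand it as $P=\sum_B\hat P_B\chi_B$, where $\chi_B(y)=(-1)^{\sum_{g\in B}y_g}$ and $|B|\le\rho_0L/4$. Since $|P|\le2$ on the cube, Parseval's identity and the Cauchy–Schwarz inequality give $\sum_B|\hat P_B|\le2^{L/2+1}$.

Fix $j$, $A$ and $B$. The variable $\mathbf 1_G\chi_B(y)$ is zero if $|A|>\rho_0L/4$. Otherwise it is a randomized function, with values in $[-1,1]$, of the requests to $A\cup B$, and these groups lie inside a coalition. Its expectations in the two experiments therefore differ by at most $2(1-e^{-\epsilon})\le2\epsilon\le2^{1-L}$.

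Since $|Z-\mathbf 1_GP(y)|\le2^{-r}$, and $Z=0$ in the first experiment, in the second we have
$$\mathbb EZ\le2^{1-r}+2^{2-L/2}.\tag{2}$$
Together, (1) and (2) give $\lambda^{2w}\le2^{-\Omega(L)}$. So $w=\Omega(L)$, with constants depending only on $\rho_0$. ∎

### A.2 Proof of the Sharing Lemma

#### Part 1: $d>3d_a$

We first build a sharing with Cauchy entries and no erasures, through its characteristic function. We then truncate it.

**Step 1: a family of characteristic functions.** We claim that for every real cubic form $P$ on $\mathbb R^k$ there is $C\ge0$ such that
$$\exp\big(-C|\zeta|+iP(\zeta)/|\zeta|^2\big),$$
with value 1 at $\zeta=0$, is a characteristic function.

Write $\hat g(\zeta)=\int e^{i\langle\zeta,y\rangle}g(y)\,dy$. Let $g$ and $G$ be the Gaussian densities with $\hat g=e^{-|\zeta|^2}$ and $\hat G=e^{-2|\zeta|^2}$. The real function $h=2P(\partial)g$ has transform $2iP(\zeta)e^{-|\zeta|^2}$. It is a polynomial times $g$, and $G$ has larger variance than $g$, so $|h|\le AG$ for some constant $A$.

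Thus $\lambda=AG+h$ is nonnegative and integrable. For each $\tau>0$,
$$\exp\int_\tau^\infty\big(\hat\lambda(r\zeta)-\hat\lambda(0)\big)\frac{dr}{r^2}$$
is the characteristic function of a compound Poisson vector. As $\tau\to0$, for $\zeta\ne0$ the exponent tends to
$$A\int_0^\infty\frac{e^{-2r^2|\zeta|^2}-1}{r^2}\,dr+2iP(\zeta)\int_0^\infty re^{-r^2|\zeta|^2}dr=-A\sqrt{2\pi}\,|\zeta|+\frac{iP(\zeta)}{|\zeta|^2}.$$
The limit is continuous at 0, so Lévy's continuity theorem proves the claim.

**Step 2: weighted means.** For a coalition $T$, let $H_T$ be the set of committees it does not see. Let $\mathcal H$ be the family of these sets. Two coalitions leave out at least $d-2d_a\ge d_a+1$ servers, so any two members of $\mathcal H$ intersect.

For $\xi\in\mathbb R^N$ and $H\in\mathcal H$, let $\bar\xi_H$ be the mean of $\xi$ on $H$, and let $v_H(\xi)=\sum_{W\in H}(\xi_W-\bar\xi_H)^2$. For nonempty $\mathcal S\subseteq\mathcal H$, put
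$$v_{\mathcal S}=\sum_{H\in\mathcal S}v_H,\qquad \mu_{\mathcal S}(\xi)=\frac{\sum_{H\in\mathcal S}v_H(\xi)\,\bar\xi_H}{v_{\mathcal S}(\xi)}.$$
Because the members of $\mathcal S$ intersect pairwise, $v_{\mathcal S}(\xi)=0$ exactly when $\xi$ is constant on $\bigcup\mathcal S$. In that case define $\mu_{\mathcal S}(\xi)$ to be this constant.

Write $v_{\mathcal S}(\xi)=|B\xi|^2$, with $B:\mathbb R^N\to\mathbb R^k$ linear and onto, and fix $H_0\in\mathcal S$. The cubic form $\sum_{H\in\mathcal S}v_H(\xi)(\bar\xi_H-\bar\xi_{H_0})$ is unchanged when a vector of $\ker B$ is added to $\xi$. So it equals $P(B\xi)$ for some cubic form $P$, and
$$\mu_{\mathcal S}(\xi)=\bar\xi_{H_0}+P(B\xi)/|B\xi|^2,$$
where the last term is 0 on $\ker B$.

Let $Y$ be the random vector that Step 1 gives for $P$, or zero if $k=0$. Let $u$ be the uniform probability vector on $H_0$. Then $Z_{\mathcal S}=B^{\mathsf T}Y+u$ has characteristic function $\exp(-C_{\mathcal S}\sqrt{v_{\mathcal S}}+i\mu_{\mathcal S})$ for some $C_{\mathcal S}\ge0$.

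**Step 3: inclusion–exclusion.** Take the vectors $Z_{\mathcal S}$ independent, and put
$$a=\sum_{\mathcal S\ne\emptyset}(-1)^{|\mathcal S|-1}Z_{\mathcal S}.$$
Its characteristic function is
$$\phi(\xi)=\exp\Big(-\sum_{\mathcal S}C_{\mathcal S}\sqrt{v_{\mathcal S}(\xi)}+i\sum_{\mathcal S}(-1)^{|\mathcal S|-1}\mu_{\mathcal S}(\xi)\Big).$$

At $\xi=(\tau,\dots,\tau)$, every $v_{\mathcal S}$ is 0 and every $\mu_{\mathcal S}$ is $\tau$. The signs sum to 1, so $\phi=e^{i\tau}$. Hence $\sum_Wa_W=1$ almost surely, which is (S1).

Now let $\xi$ vanish on $H=H_T$. Then $v_H(\xi)=0$ and $\mu_{\{H\}}(\xi)=0$. For every nonempty $\mathcal S\not\ni H$ we have $\mu_{\mathcal S\cup\{H\}}(\xi)=\mu_{\mathcal S}(\xi)$. Indeed, if $v_{\mathcal S}(\xi)>0$ then $H$ has weight zero, and otherwise both sides are the same constant. These terms cancel in pairs, so $\phi(\xi)$ is real. The entries seen by $T$ thus have a real joint characteristic function, which is (S2).

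**Step 4: truncation.** Every committee $W$ is seen by some coalition. By the formula for $\phi$, the characteristic function of $a_W$ is therefore $e^{-\gamma_W|\tau|}$ for some $\gamma_W\ge0$. So $a_W$ is zero, or Cauchy with scale $\gamma_W$. In the latter case its density at $y$ is at most $\gamma_0/(\pi y^2)$, where $\gamma_0=\max\{1,\max_W\gamma_W\}$.

Replace $a_W$ by $\bot$ whenever $|a_W|>M/\gamma_0$. This preserves (S1). It commutes with negation, so it preserves (S2). By the density bound, the second moment is now at most $2M/\pi\le M$, and the erasure probability is at most $\gamma_0^2/M$.

#### Part 2: $d>2d_a$

Every coalition now misses some committee, so it suffices to make any $N-1$ entries jointly symmetric. Number the committees $1,\dots,N$, and put $\sigma=\lfloor\sqrt M/N\rfloor$. Let $\nu$ be the distribution of
$$\Big(u_1,\dots,u_{N-1},\,1-\sum_ju_j\Big),$$
where the $u_j$ are independent and uniform on $\{-\sigma,\dots,\sigma\}$. Every entry has absolute value at most $(N-1)\sigma+1\le\sqrt M$.

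Let $J$ act on finite signed measures by negating all entries, and let $E_j$ act by replacing entry $j$ with $\bot$. These operators commute, do not increase the $\ell_1$ norm, and satisfy $E_j^2=E_j$.

Put $\Delta_0=\nu-J\nu$. The measure $J\nu$ has the same description as $\nu$, with $-1$ in place of 1, so $E_N\Delta_0=0$. For $j<N$, condition on the $u_i$ with $i\ne j$. The last entry is then uniform on $2\sigma+1$ consecutive integers, and the two ranges differ by a shift of 2. Hence $\|E_j\Delta_0\|_1\le4/(2\sigma+1)$.

Define
$$\Delta=\prod_{j=1}^N(I-E_j)\Delta_0,\qquad R=\Delta-\Delta_0.$$
Then $E_j\Delta=0$ for all $j$. The measure $R$ is supported on vectors with an erasure. It satisfies $JR=-R$ and $\|R\|_1\le2^{N+2}/(2\sigma+1)$. If $R_+$ is its positive part, then $R=R_+-JR_+$.

Let $a$ have the distribution $\nu'=(\nu+R_+)/(1+\|R_+\|_1)$. Vectors without erasures come only from $\nu$, which gives (S1). The difference $\nu'-J\nu'$ is a multiple of $\Delta$, so every $E_j$ annihilates it, which gives (S2). The entries are bounded by $\sqrt M$, so the size is $M$. The erasure probability is at most
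$$\|R_+\|_1\le\frac{2^{N+1}}{2\sigma+1}\le\frac{2^{N+1}N}{\sqrt M}.$$
∎

### A.3 Proof of Security Theorem 1

Correctness was shown in Section 4.2.

**Parameters.** Put
$$\alpha=\frac\beta{4dN},\qquad \rho'=\rho+(N+1)\alpha,\qquad p=\Big\lceil\frac n{(1-\rho')e^\epsilon+\rho'}\Big\rceil,$$
$$\kappa=48N^2\ln\frac2{\alpha^2},\qquad M=\frac m\kappa .$$
Since $\rho<1/2$ and $d\ge3$, we have $\rho'\le3/4$ and $e^{-\epsilon}n\le p\le n$. If $c$ is small enough and $n$ is large, then $M\ge1$ and $\alpha p\ge d$.

Use the sharing of size $M$ from the Sharing Lemma, with its erasure rate $\eta$, and put $K=\lceil6m\eta+\log(1/\alpha)\rceil$.

**Download.** We have $m\eta=\gamma\kappa$ in the first case of the lemma, and $m\eta=\gamma\sqrt{m\kappa}$ in the second. Also $\log(1/\alpha)\le\kappa\le m$ and $\kappa=O(\log(1/\beta))$. So $K=O(\log(1/\beta))$ in the first case and $K=O(\sqrt{\log(1/\beta)\log n})$ in the second. The bounds follow from $D\le(2m+1)^{NK}$.

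**Accesses.** Fix $z$, $W$ and a position $j$. The score $f_W(j)$ is a sum of $m$ independent terms. Each is symmetric by (S2), is bounded by $M$, and has variance at most $M$. Bernstein's inequality with threshold $\theta=m/(4N)$ gives
$$\Pr[j\in S_W]\le2\exp\Big(-\frac{\theta^2}{2mM+2M\theta/3}\Big)\le2\exp\Big(-\frac{m}{48N^2M}\Big)=\alpha^2 .$$
By Markov's inequality, $\Pr[|S_W|>\alpha p]\le\alpha$. The probability that a row has more than $K$ erasures is at most $(em\eta/K)^K\le2^{-K}\le\alpha$.

So $W$ overflows with probability at most $2\alpha$, and $\mathbb E|R_W|\le3\alpha n$. Since $U_s\subseteq\bigcup_WR_W$,
$$\mathbb E\sum_s|U_s|\le3dN\alpha n\le\beta n.$$

The slices cost $p$ further accesses. With $u=e^\epsilon-1$, the derivative of $1/((1-\rho)e^\epsilon+\rho)$ with respect to $\rho$ is
$$\frac{u}{(1+(1-\rho)u)^2}\le\frac1{4(1-\rho)},$$
which is at most 1 on $[0,3/4]$. Hence $p\le C^*+(N+1)\alpha n+1\le C^*+(N+2)\alpha n$. Altogether,
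$$C_a\le C^*+(N+2+3dN)\alpha n\le C^*+\beta n .$$

**Privacy.** Fix a coalition $T$, and let $Y$ consist of the rows of the committees it sees. By (S2) and the independence of $a^1,\dots,a^m$, the distribution of $Y$ is the same for every value of $(Q,z,\pi)$. So $Y$ is independent of $(z,\pi)$, and its distribution does not depend on $Q$.

Let $V$ be the union of the slices of $T$ and of the sets $S_W$ for the seen committees that do not overflow. It is a function of $Y$, and
$$v=|V|\le\rho p+d+N\alpha p\le\rho'p .$$

The pair $(Y,\pi|_V)$ determines $R_W$ for every seen committee. Every committee has a member outside $T$. Therefore, given $z$, $\pi$ and all the rows, the sets $U_{W,s}$ with $s\in T$ are independent uniform subsets of the respective $R_W$. It follows that the requests to $T$ are obtained from $(Y,\pi|_V)$ by a randomized map that does not depend on $Q$. In the variant of Section 5, where $\pi$ is the identity, this already proves perfect privacy.

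In general, condition on $Y$ and fix an injection $\psi:V\to[n]$. If $Q\in\psi(V)$, the event $\pi|_V=\psi$ requires $z=\psi^{-1}(Q)$, and has probability
$$q=\frac1{p\,(n-1)(n-2)\cdots(n-v+1)}.$$
If $Q\notin\psi(V)$, it requires $z\notin V$, and has probability $q\,(p-v)/(n-v)$. The likelihood ratio between any two queries is thus at most
$$\frac{n-v}{p-v}\le\frac{n-\rho'p}{(1-\rho')p}\le e^\epsilon .$$
The first inequality uses $v\le\rho'p$ and $p\le n$. The second follows from the choice of $p$. ∎
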